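\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{LQ control of boundary-damped waves designed on standard finite elements: asymptotic optimality with unbounded gains and a sharp threshold for instability.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical theory of linear quadratic (LQ) design by approximation requires uniformly exponentially stabilizable models. Standard finite elements for boundary-damped waves do not in general provide them. We study what the resulting state feedbacks do to the original equation when the cost weights the whole energy. Consider the one-dimensional wave equation with $C^1$ parameters and linear elements on uniform meshes. If the distributed actuator is in $H^{1/2}$ or has bounded variation, the true closed loop is exponentially stable on all fine meshes, and its cost converges to the optimal cost for sufficiently regular initial states. Suppose also that the wave speed decreases somewhere in the direction of the damped end. Then the gains are unbounded for a generic $C^\infty$ actuator, and the exponent $1/2$ is sharp: for a generic actuator in $H^r$, $0\le r<1/2$, the feedbacks destabilize the equation along a sequence of meshes, with growth rates tending to infinity. The positive result follows from a theorem on dissipative models of exponentially stable systems, in which uniform stability is replaced by accuracy up to time $\sqrt n$, where $n$ is the dimension of the model. Under $H^2$ elliptic regularity, this theorem also covers stabilizable finite-element models with smooth actuators in two and three dimensions.
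\end{abstract}

\section{Introduction.}

A linear quadratic (LQ) controller for a partial differential equation is computed from a finite-dimensional model and then applied to the equation itself. The classical justification of this procedure \cite{BK,Gibson,Ito,Morris} assumes that the models are exponentially stabilizable and detectable uniformly in the mesh size. Together with convergence of the semigroups and of their adjoints, this gives convergence of the feedback gains in norm. Stability and near-optimality of the true closed loop follow.

Standard finite-difference and finite-element (FE) models of the boundary-damped wave equation do not decay uniformly \cite{BIW,TZ}. Their high-frequency waves may travel arbitrarily slowly \cite{IZ,Aydin} and, when the parameters or the mesh vary, may be trapped \cite{MZ,BMZ}. The usual response is to change the model, by regularization \cite{HL}, numerical viscosity \cite{RTT,TZ} or mixed elements \cite{BIW}. Mora and Morris \cite{MM} proved uniform exponential stability of a mixed FE model for a class of one-dimensional port-Hamiltonian systems with variable parameters, under a multiplier condition. Their motivation is that controllers designed on other models might fail to converge, or even fail to stabilize the system. In their computations, where the cost weights the energy, the mixed FE gains converge and the standard FE gains appear to diverge.

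Uniform stability, however, is only a sufficient condition, and a plot of the gains does not tell what the controller does to the equation. The closest results known to us address other questions. Oostveen, Curtain and Ito \cite{OCI} approximate Riccati equations for strongly stabilizable dissipative systems with collocated input and output. Ervedoza and Zuazua \cite{EZ} approximate open-loop exact controls of smooth data, on a finite horizon, without uniform observability. For unmodified FE models of boundary-damped waves with the energy as state weight, we know of no earlier proof that the LQ feedback works on the equation, and no proof that it can destabilize it.

In this work we show that both occur, and locate the boundary between them. Theorem \ref{thm:abstract} treats dissipative models, of dimension $n$, of an exponentially stable system with finitely many bounded inputs. Uniform stability is replaced by accuracy up to time $\sqrt n$ on a class of data determined by the actuators and the initial states. Theorem \ref{thm:multi} applies this to standard FE models in dimensions $d\le3$, assuming $H^2$ regularity, smooth data and stabilizability of each model. For the one-dimensional wave equation with $C^1$ parameters, linear elements on a uniform mesh of $N$ cells, the energy weight and an actuator $b$, we prove the following.
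\begin{itemize}
\item If $b\in H^{1/2}$ or $b$ has bounded variation, the true closed loop is exponentially stable for large $N$. Its cost converges to the optimal cost for initial states halfway between the energy space and the domain of the generator (Theorem \ref{thm:half}).
\item If the wave speed decreases somewhere toward the damped end, then for a generic $b\in C^\infty$ the norm of the gain is of order $\sqrt N$ along a subsequence (Theorem \ref{thm:gain}).
\item Under the same condition on the speed, for a generic $b\in H^r$ with $0\le r<1/2$, the true closed loop has eigenvalues whose real parts tend to $+\infty$ along a subsequence (Theorem \ref{thm:unstable}).
\end{itemize}
Thus divergence of the gains does not mean that the design fails. For rough actuators, on the other hand, the danger that motivates \cite{MM} is real.

The proofs use several classical tools: Kalman's return difference identity \cite{Kalman}, the operator Poisson kernel behind von Neumann's inequality \cite{NF}, and de la Vall\'ee Poussin means. The trapping of discrete waves is known from \cite{MZ,BMZ}, where finite differences are considered. We prove the quantitative FE version that is needed here.

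\section{Distributed-parameter systems and their numerical models.}

Let $A$ generate a $C_0$-semigroup $T(t)$ on a complex Hilbert space $X$, and let $B\in\mathcal L(\C^l,X)$ and $C\in\mathcal L(X)$. The system and the cost are
\begin{equation}\label{eq:plant}
\dot z=Az+Bu,\quad z(0)=z_0,\qquad J=\int_0^\infty\big(\|Cz(t)\|^2+|u(t)|^2\big)\,dt .
\end{equation}
No compactness of $C$ is assumed. The energy weight is $C=I$.

A numerical model consists of a subspace $X_N\subset X$ of finite dimension $n_N\to\infty$ and an operator $A_N$ on $X_N$. Let $\Pi_N$ be the orthogonal projection onto $X_N$, and put
\[
B_N=\Pi_NB,\qquad T_N(t)=e^{tA_N},\qquad R(s)=(s-A)^{-1},\qquad R_N(s)=(s-A_N)^{-1}.
\]

\begin{assump}\label{as:1}\leavevmode
\begin{itemize}
\item[\rm(A1)] $T(t)$ is exponentially stable.
\item[\rm(A2)] $A_N$ is dissipative: $\Re\inner{A_Nz,z}\le0$ for $z\in X_N$.
\item[\rm(A3)] $T_N(t)\Pi_Nz\to T(t)z$ for every $z\in X$ and $t\ge0$.
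\item[\rm(A4)] Each pair $(A_N,B_N)$ is stabilizable. No uniformity in $N$ is required.
\end{itemize}
\end{assump}

Condition (A2) says that $A_N$ has the port-Hamiltonian form, a skew-adjoint operator minus a nonnegative one.

By (A1), the minimum of $J$ is $\inner{Pz_0,z_0}$ for a bounded operator $P\ge0$. It is attained by $u=-Kz$ with $K=B^*P$, and $A-BK$ is exponentially stable \cite[Chapter 6]{CZ}. The optimal cost operator $P_N$ of the model is the smallest nonnegative solution on $X_N$ of
\begin{equation}\label{eq:ARE}
A_N^*P_N+P_NA_N-P_NB_NB_N^*P_N+\Pi_NC^*C=0 .
\end{equation}
It is the stabilizing solution if $C=I$ or if $A_N$ is Hurwitz. The designed gain is $K_N=B_N^*P_N\Pi_N$. We denote by $J_N(z_0)$ the cost of the \emph{original} system \eqref{eq:plant} under the feedback $u=-K_Nz$.

\begin{definition}\label{def:opt}
The design is \emph{asymptotically optimal on} $V\subset X$ if there is $\alpha>0$ such that the semigroup generated by $A-BK_N$ on $X$ has growth bound at most $-\alpha$ for all large $N$, and
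\[
J_N(z_0)\to\inner{Pz_0,z_0}\qquad\text{for every }z_0\in V .
\]
\end{definition}

The decay rate in this definition is uniform in $N$, but the multiplicative constant need not be. Throughout, a hat denotes the Laplace transform, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$.

\section{Asymptotic optimality without uniform exponential stability.}

\begin{definition}\label{def:res}
A sequence $z_N\in X_N$ is \emph{resolved} if it converges in $X$ and
\[
\lim_{t_0\to\infty}\ \limsup_{N\to\infty}\int_{t_0}^{\sqrt{n_N}}\|T_N(t)z_N\|\,dt=0 .
\]
\end{definition}

Under Assumption \ref{as:1}, a sequence $z_N\to z$ is resolved exactly when $\int_0^{\sqrt{n_N}}\|T_N(t)z_N-T(t)z\|\,dt\to0$. The time $\sqrt{n_N}$ comes from the following inequality.

\begin{lemma}\label{lem:vN}
Let $A_N$ be dissipative and Hurwitz. For $z\in X_N$ and $y\in (L^1\cap L^2)(0,\infty;X)$,
\[
\Big|\int_0^\infty\inner{T_N(t)z,y(t)}\,dt\Big|\le\sqrt{n_N}\,\|z\|\,\sup_{\omega\in\R}\|\hat y(i\omega)\| .
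\]
\end{lemma}

\begin{proof}
We may replace $y$ by $\Pi_Ny$. For $t<0$ put $y(t)=0$ and $T_N(t)=T_N(-t)^*$. The Fourier transform of the extended function $T_N$ is
\[
\Sigma(\omega)=R_N(i\omega)+R_N(i\omega)^*=-R_N(i\omega)^*(A_N+A_N^*)R_N(i\omega)\ge0 .
\]
It is integrable, and Fourier inversion at $t=0$ gives $\frac1{2\pi}\int\Sigma=I$ on $X_N$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the square of the left side is at most
\[
\frac1{2\pi}\int\inner{\Sigma z,z}\,d\omega\cdot\frac1{2\pi}\int\inner{\Sigma\hat y,\hat y}\,d\omega
\le\|z\|^2\sup\|\hat y\|^2\,\frac1{2\pi}\int\operatorname{tr}\Sigma\,d\omega=n_N\|z\|^2\sup\|\hat y\|^2 .\qedhere
\]
\end{proof}

Assume for the moment that $A_N$ is dissipative and Hurwitz. Put $F_N=A_N-B_NK_N$ on $X_N$, and
\[
G_N(s)=CR_N(s)B_N,\qquad M_N(s)=\big(I+K_NR_N(s)B_N\big)^{-1}=I-K_N(s-F_N)^{-1}B_N .
\]
Multiplying \eqref{eq:ARE} by $R_N(i\omega)B_N$ on the right and by its adjoint on the left gives Kalman's identity
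\begin{equation}\label{eq:Kalman}
(I+K_NR_NB_N)^*(I+K_NR_NB_N)=I+G_N^*G_N\qquad\text{on }i\R .
\end{equation}
Fix a unit vector $u_0\in\C^l$. The optimal output and costate of the model, started at $B_Nu_0$, are
\[
y_N(t)=Ce^{tF_N}B_Nu_0,\qquad p_N(t)=P_Ne^{tF_N}B_Nu_0 .
\]
Then $\hat y_N=G_NM_Nu_0$. By \eqref{eq:Kalman} and the maximum principle,
\begin{equation}\label{eq:Hinf}
\|M_N(s)\|\le1,\qquad\|\hat y_N(s)\|\le1,\qquad\Re s\ge0 .
\end{equation}
In particular, $\|\hat y_N(s)\|$ is at most the Hilbert--Schmidt norm of $G_N(s)$. Plancherel's theorem on the line $\Re s=\delta>0$ gives the first of the following bounds, and the choice $\delta=1/t$ gives the second:
\begin{equation}\label{eq:growth}
\int_0^\infty e^{-2\delta t}\|y_N\|^2\,dt\le\frac{l\|C\|^2\|B\|^2}{2\delta},\qquad\int_0^t\|y_N\|\le2\sqrt l\,\|C\|\|B\|\,t .
\end{equation}
Finally, \eqref{eq:ARE} gives $\dot p_N=-A_N^*p_N-\Pi_NC^*y_N$. Hence, for $z\in X_N$ and $r\ge0$,
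\begin{equation}\label{eq:costate}
\inner{z,p_N(r)}=\int_0^\infty\inner{CT_N(t)z,y_N(t+r)}\,dt,\qquad\inner{z,p_N(0)}=\inner{K_Nz,u_0} .
\end{equation}
Lemma \ref{lem:vN} and \eqref{eq:Hinf} now yield
\begin{equation}\label{eq:sqrt}
\|K_N\|\le\|C\|\sqrt{n_N} .
\end{equation}
The next lemma shows that the integral in \eqref{eq:costate} is controlled by the times $t\le\sqrt{n_N}$.

\begin{lemma}\label{lem:tail}
Let $A_N$ be dissipative and Hurwitz. For $z\in X_N$, $r\ge0$ and $1\le t_0\le\sqrt{n_N}$,
\begin{align}
\Big|\int_{t_0}^\infty\inner{CT_N(t)z,y_N(t+r)}\,dt\Big|&\lesssim(1+r)\int_{t_0/2}^{\sqrt{n_N}}\|T_N(t)z\|\,dt,\label{eq:tail}\\
|\inner{z,p_N(r)}|&\lesssim(1+r)\Big(\|z\|+\int_0^{\sqrt{n_N}}\|T_N(t)z\|\,dt\Big).\label{eq:whole}
\end{align}
The constants depend only on $l$ and on upper bounds for $\|B\|$ and $\|C\|$.
\end{lemma}

\begin{proof}
Put $t_1=\sqrt{n_N}$, $L=t_1+r$ and $f(t)=\|T_N(t)z\|$. The function $f$ is nonincreasing. Let $\Delta_L(t)=\max(1-|t|/L,0)$ and
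\[
\tilde y=(1-2\Delta_{2L}+\Delta_L)\,y_N .
\]
Multiplication by $\Delta_L$ convolves the Fourier transform with a Fej\'er kernel, which is a probability density. By \eqref{eq:Hinf}, the Fourier transform of $\tilde y$ is therefore bounded by $4$. Also, $\tilde y$ vanishes on $[0,L]$. Lemma \ref{lem:vN}, applied to $T_N(t_1)z$ and $C^*\tilde y(\cdot+L)$, shows that $\tilde y$ contributes at most $4\|C\|t_1f(t_1)$ to the left side of \eqref{eq:tail}.

The difference $y_N-\tilde y$ is supported in $[0,2L]$ and is bounded pointwise by $\|y_N\|$. By \eqref{eq:growth} and an integration by parts, its contribution is at most
\[
\|C\|\int_{t_0}^{2t_1+r}f(t)\|y_N(t+r)\|\,dt\lesssim(t_0+r)f(t_0)+\int_{t_0}^{t_1}f+(t_1+r)f(t_1).
\]
Since $tf(t)\le2\int_{t/2}^tf$ and $t_1\ge t_0\ge1$, this proves \eqref{eq:tail}. For \eqref{eq:whole}, take $t_0=1$ and use \eqref{eq:growth} for the integral over $[0,1]$.
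\end{proof}

\begin{theorem}\label{thm:abstract}
Let Assumption \ref{as:1} hold, and suppose that $R_N(1)B_Nu_1$ is resolved for every $u_1\in\C^l$.
\begin{itemize}
\item[\rm(a)] $K_Nz_N\to Kz$ for every resolved sequence $z_N\to z$.
\item[\rm(b)] Let $V$ be a Banach space, continuously embedded in $X$, on which $T(t)$ restricts to an exponentially stable $C_0$-semigroup. Suppose that $\Pi_Nz$ is resolved for every $z\in V$, that $A^{-1}B$ maps into $V$, and that
\begin{equation}\label{eq:rolloff}
\|R(i\omega)B\|_{\mathcal L(\C^l,V)}\to0\qquad\text{as }|\omega|\to\infty .
\end{equation}
Then the design is asymptotically optimal on $V$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) \emph{Reduction to Hurwitz models.} As $\delta\downarrow0$, the optimal cost operators for $A_N-\delta$ increase and stay below $P_N$, because they correspond to a discounted cost. Their limit solves \eqref{eq:ARE}, so it equals $P_N$. Choose $\delta_N\downarrow0$ so that replacing $A_N$ by $A_N-\delta_N$ changes the gain by at most $1/N$ in norm. This replacement preserves Assumption \ref{as:1}, and resolved sequences remain resolved. It also preserves the hypothesis on $B_N$. Indeed,
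\[
R_N(1+\delta_N)=\big(I-\delta_NR_N(1+\delta_N)\big)R_N(1),
\]
and the first factor commutes with $T_N(t)$ and differs from $I$ by at most $\delta_N$ in norm. We may therefore assume that $A_N$ is Hurwitz.

\emph{Passage to the limit.} Fix $u_0$ as above. It is enough to show that every subsequence has a further subsequence along which $\inner{K_Nz_N,u_0}\to\inner{Kz,u_0}$. By \eqref{eq:Hinf} and Montel's theorem, we may assume that $M_N\to M$ locally uniformly in $\Re s>0$, with $\|M\|\le1$. By (A2) and (A3), $R_N(s)\Pi_N\to R(s)$ strongly in that half-plane. Thus $\hat y_N(s)\to G(s)M(s)u_0$, where $G=CRB$. By (A1), $GMu_0$ belongs to the Hardy space $H^2$, so it equals $\hat y$ for some $y\in L^2(0,\infty;X)$. By \eqref{eq:growth} and uniqueness of Laplace transforms, $y_N\to y$ weakly in $L^2(0,t_0;X)$ for every $t_0$. Define
\[
p(r)=\int_0^\infty T(t)^*C^*y(t+r)\,dt,\qquad\text{so that } p\in L^2(0,\infty;X).
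\]
Let $z_N\to z$ be resolved, and split the integral in \eqref{eq:costate} at $t_0$. On $[0,t_0]$, $T_N(\cdot)z_N$ converges strongly in $L^2$. The remainder is controlled by \eqref{eq:tail}. Letting $N\to\infty$ and then $t_0\to\infty$, and using \eqref{eq:whole}, we obtain
\begin{equation}\label{eq:plimit}
\inner{z_N,p_N(r)}\to\inner{z,p(r)},\qquad|\inner{z_N,p_N(r)}|\lesssim1+r,\qquad r\ge0 .
\end{equation}

\emph{Identification of the limit.} Take the resolved sequence $z_N=R_N(1)B_Nu_1$, whose limit is $z=R(1)Bu_1\in D(A)$. We have $B_Nu_1=z_N-A_Nz_N$ and
\[
\frac d{dr}\inner{z_N,p_N}=-\inner{A_Nz_N,p_N}-\inner{Cz_N,y_N}.
\]
Hence, for real $s>0$,
\[
\inner{B_Nu_1,\hat p_N(s)}=(1+s)\int_0^\infty e^{-sr}\inner{z_N,p_N(r)}\,dr-\inner{z_N,p_N(0)}+\inner{Cz_N,\hat y_N(s)} .
\]
Since $z\in D(A)$, the same identity holds for $B,z,p,y$. The right sides converge by \eqref{eq:plimit}. As $B_N^*\hat p_N=u_0-M_Nu_0$ and $u_1$ is arbitrary, it follows that $B^*\hat p=u_0-Mu_0$.

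The control $u=-B^*p\in L^2$ therefore satisfies $\hat y=CR(s)Bu_0+G\hat u$. In other words, $y$ is the output $Cz$ of \eqref{eq:plant} for the initial state $Bu_0$ and the input $u$. The gradient of the strictly convex functional $J$ at this input is $2(u+B^*p)=0$. So $u$ is optimal, $p$ is its costate, and $p(0)=PBu_0$. Now \eqref{eq:plimit} at $r=0$, for an arbitrary resolved sequence, proves (a).

(b) By (a), $K_Nz\to Kz$ for all $z\in V$. By the uniform boundedness principle, the $K_N$ are bounded in $\mathcal L(V,\C^l)$ and converge uniformly on compact subsets of $V$. Choose $\alpha>0$ such that $A+\alpha$ is exponentially stable on $X$ and on $V$, and $A-BK+\alpha$ is exponentially stable on $X$. The identities
\[
R(s)B=(sR(s)-I)A^{-1}B,\qquad R(-\alpha+i\omega)B=\big(I+\alpha R(-\alpha+i\omega)\big)R(i\omega)B
\]
show that, on the line $\Re s=-\alpha$, the function $R(s)B$ is continuous with values in $\mathcal L(\C^l,V)$ and vanishes at infinity. Its range on that line is thus relatively compact. Hence $(K_N-K)R(s)B\to0$ uniformly on the line, and also on $\Re s\ge-\alpha$, by the maximum principle for bounded analytic functions.

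On this half-plane $(I+KRB)^{-1}=I-K(s-A+BK)^{-1}B$ is bounded. So, for large $N$, $I+K_NRB$ is invertible there, and its inverse converges uniformly to $(I+KRB)^{-1}$. Consequently
\[
(s-A+BK_N)^{-1}=R-RB(I+K_NRB)^{-1}K_NR
\]
is bounded on $\Re s\ge-\alpha$. By the Gearhart--Pr\"uss theorem \cite{Pruss}, the growth bound is at most $-\alpha$.

For $z_0\in V$, the closed-loop control has Laplace transform $-(I+K_NRB)^{-1}K_NR\,z_0$. By dominated convergence, $K_NT(\cdot)z_0\to KT(\cdot)z_0$ in $L^2(0,\infty)$. The controls therefore converge in $L^2$ to the optimal control. By (A1) the states converge in $L^2$ as well, and so do the costs.
\end{proof}

\begin{remark}\label{rem:uniform}
Suppose that $\Pi_Nz$ is resolved for all $z\in V$ and that $B$ maps into $V$. Then all the hypotheses on $B$ hold. Indeed, $R_N(1)$ is a contraction commuting with $T_N(t)$, and \eqref{eq:rolloff} is the Riemann--Lebesgue lemma. If the models are uniformly exponentially stable, every convergent sequence is resolved, and one can take $V=X$ for every $B$.
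\end{remark}

For smooth actuators it is enough to estimate the error of the stationary problem,
\[
E_N=A_N^{-1}\Pi_N-\Pi_NA^{-1}.
\]

\begin{corollary}\label{cor:static}
Assume {\rm(A1), (A2), (A4)}, that $A_N$ is invertible, and that $\Pi_N\to I$ strongly. Suppose that, for some integer $k\ge0$,
\[
\|E_Nz\|\le\varepsilon_N\|A^kz\|\quad\text{for }z\in D(A^k),\qquad\sqrt{n_N}\,\varepsilon_N\to0 .
\]
If $B$ maps into $D(A^{k+2})$, the design is asymptotically optimal on $D(A^{k+2})$.
\end{corollary}

\begin{proof}
Let $z\in D(A^{k+2})$ and $\tilde z(t)=A_N^{-1}\Pi_NAT(t)z$. Then $\tilde z-\Pi_NT(t)z=E_NAT(t)z$ and $\dot{\tilde z}-A_N\tilde z=E_NA^2T(t)z$. Duhamel's formula, (A1) and (A2) give
\[
\sup_{t\ge0}\|T_N(t)\Pi_Nz-\Pi_NT(t)z\|\lesssim\varepsilon_N\|A^{k+2}z\| .
\]
Thus $\Pi_Nz$ is resolved, and (A3) follows by density. Apply Theorem \ref{thm:abstract} and Remark \ref{rem:uniform}.
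\end{proof}

\section{Standard finite-element model.}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Its boundary is split into a clamped part $\Gamma_0$ of positive measure and a damped part $\Gamma_1$. Consider
\begin{equation}\label{eq:wave}
\rho w_{tt}=\operatorname{div}(\tau\nabla w)+\rho\,b\,u(t),\qquad w=0\text{ on }\Gamma_0,\qquad\tau\partial_\nu w=-\kappa w_t\text{ on }\Gamma_1 .
\end{equation}
Here $\rho$ and $\tau$ are bounded and uniformly positive, $\kappa\ge0$ is bounded, and $b\in L^2(\Omega)$. Define
\[
a(w,\varphi)=\int_\Omega\tau\nabla w\cdot\nabla\bar\varphi,\qquad m(v,\varphi)=\int_\Omega\rho v\bar\varphi,\qquad\beta(v,\varphi)=\int_{\Gamma_1}\kappa v\bar\varphi .
\]
The state is $z=(w,v)$, with $v=w_t$, in $X=H^1_{\Gamma_0}\times L^2$. The norm is given by $\|z\|^2=a(w,w)+m(v,v)$, and $B=(0,b)$. For a scalar function we write $\|v\|^2=m(v,v)$.

Given a finite-element space $S_N\subset H^1_{\Gamma_0}$, the standard model has state space $X_N=S_N\times S_N$ and reads
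\[
m(\ddot w,\varphi)+\beta(\dot w,\varphi)+a(w,\varphi)=m(b,\varphi)\,u,\qquad\varphi\in S_N .
\]
The operator $A_N$ is invertible, and $\Re\inner{A_Nz,z}=-\beta(v,v)$. No numerical viscosity or filter is added.

\begin{theorem}\label{thm:multi}
Let $d\le3$ and $C\in\mathcal L(X)$. Suppose that \eqref{eq:wave} is exponentially stable for $u=0$, and that $\|w\|_{H^2}\lesssim\|Az\|$ for $z=(w,v)\in D(A)$. Suppose that, with $h=h_N\to0$,
\[
\dim S_N\lesssim h^{-d},\qquad\inf_{\varphi\in S_N}\|w-\varphi\|_{H^1}\lesssim h\|w\|_{H^2}\quad\text{for }w\in H^2\cap H^1_{\Gamma_0}.
\]
If $(0,b)\in D(A^3)$ and each model is stabilizable, the design is asymptotically optimal on $D(A^3)$.
\end{theorem}

\begin{proof}
We use the Aubin--Nitsche argument. Write $\Pi_N=(\pi_a,\pi_m)$, where $\pi_a$ and $\pi_m$ are the orthogonal projections onto $S_N$ for $a$ and $m$. The hypotheses and the density of $D(A)$ give $\Pi_N\to I$ strongly.

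For $z=(f,g)$ we have $A^{-1}z=(w,f)$, where $a(w,\cdot)=-m(g,\cdot)-\beta(f,\cdot)$. The same formula, restricted to $S_N$, describes $A_N^{-1}$. With $\eta=f-\pi_af$, this gives, for $(\varphi_1,\varphi_2)\in X_N$,
\[
\inner{E_Nz,(\varphi_1,\varphi_2)}=\beta(\eta,\varphi_1)-m(\eta,\varphi_2)=a(\eta,\zeta)=a(\eta,\zeta-\pi_a\zeta),
\]
where $\zeta$ is the first component of $A^{-1}(-\varphi_1,\varphi_2)$. Since $\|\zeta\|_{H^2}\lesssim\|(\varphi_1,\varphi_2)\|$, we get $\|E_Nz\|\lesssim h\|\eta\|_{H^1}$. Therefore
\begin{equation}\label{eq:static}
\|E_Nz\|\lesssim h\|z\|\quad(z\in X),\qquad\|E_Nz\|\lesssim h^2\|Az\|\quad(z\in D(A)).
\end{equation}
As $h^{2-d/2}\to0$, Corollary \ref{cor:static} applies with $k=1$.
\end{proof}

If $\rho$ and $\tau$ are smooth, $(0,b)\in D(A^3)$ for every $b\in C_c^\infty(\Omega)$. The same proof covers finitely many actuators.

\subsection{One dimension: required regularity of the actuator.}

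From now on $\Omega=(0,1)$, $\Gamma_0=\{0\}$, $\kappa>0$, and $\rho,\tau\in C^1[0,1]$ are positive. The wave speed is $c=\sqrt{\tau/\rho}$. This system is exponentially stable \cite[Theorem 9.1.3]{JZ}. We take $h=1/N$, nodes $x_j=jh$ with hat functions $\psi_j$, and $S_N=\operatorname{span}\{\psi_1,\dots,\psi_N\}$, so that $n_N=2N$.

The bounds \eqref{eq:static} hold, and (A3) follows as in Corollary \ref{cor:static}. Moreover, $A_N$ is Hurwitz. Indeed, an eigenvector for an eigenvalue $i\omega\ne0$ has $v(1)=0$. Hence $w(1)=0$ and $(a-\omega^2m)(w,\psi_j)=0$ for $1\le j\le N$. This tridiagonal system has negative off-diagonal entries, so backward recursion gives $w=0$. Thus Assumption \ref{as:1} holds for every $b$.

We use three estimates. Lemmas \ref{lem:side} and \ref{lem:roll} are proved in the Appendix.

\begin{lemma}\label{lem:side}
Fix $\delta>0$. Let $I$ be an interval whose endpoints are nodes, and let $\omega\in\R$ satisfy $\tau-\rho\omega^2h^2/12\ge\delta$ on $I$. Let $w,v,f,g\in S_N$ satisfy $i\omega w=v+f$ and
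\[
a(w,\psi_j)+m(i\omega v-g,\psi_j)=0\qquad\text{at every interior node of }I .
\]
Then, for large $N$,
\[
\max_I|v|\lesssim|I|^{-1/2}\|(w,v)\|+\|(f,g)\| .
\]
If $I=[0,1]$ and $(i\omega-A_N)(w,v)=(f,g)$, then also $\|(w,v)\|\lesssim|v(1)|+\|(f,g)\|$. The constants and the threshold for $N$ depend only on $\rho,\tau,\kappa,\delta$.
\end{lemma}

\begin{lemma}\label{lem:roll}
If $b\in H^{1/2}(0,1)$ or $b$ has bounded variation, then $\|R(i\omega)B\|=o(|\omega|^{-1/2})$ as $|\omega|\to\infty$.
\end{lemma}

The third estimate expresses the familiar principle that frequencies well below the mesh cutoff are uniformly damped; compare \cite{IZ,TZ}.

\begin{lemma}\label{lem:decay}
There is $\alpha_0>0$ such that, for large $N$, all $z\in X_N$ and all $t\ge0$,
\[
\|T_N(t)z\|\lesssim e^{-\alpha_0t}\|z\|+h\|A_Nz\| .
\]
\end{lemma}

\begin{proof}
Let $|\omega|\le N\min c$ and $(i\omega-A_N)(w,v)=(f,g)$. The energy identity gives $\kappa|v(1)|^2\le\|(w,v)\|\|(f,g)\|$, so Lemma \ref{lem:side} yields $\|R_N(i\omega)\|\lesssim1$. By a Neumann series, the same bound holds at $s=\delta+i\omega$ for $0<\delta\le\delta_0$, with $\delta_0\le1$ fixed. The resolvent identity then gives $\|R_N(s)z\|\lesssim\|R_N(1+i\omega)z\|$.

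For $|\omega|>N\min c$ we use $R_N(s)z=(z+R_N(s)A_Nz)/s$. By Plancherel's theorem and contractivity, with constants independent of $\delta$,
\[
\frac{\|T_N(1/\delta)z\|^2}{e^2\delta}\le\int_0^\infty e^{-2\delta t}\|T_N(t)z\|^2\,dt\lesssim\|z\|^2+\frac{h^2}\delta\|A_Nz\|^2 .
\]
For a small fixed $\delta$ this gives $\|T_N(1/\delta)z\|\le\frac12\|z\|+O(h)\|A_Nz\|$. Iterate, using $\|A_NT_N(t)z\|\le\|A_Nz\|$.
\end{proof}

For $0<r<1$, let $V_r=(X,D(A))_{r,2}$ be the real interpolation space. We use the following standard properties \cite{Lunardi}. The semigroup $T(t)$ is strongly continuous and exponentially stable on $V_r$. For $z\in D(A)$, $\|z\|_{V_r}\lesssim\|z\|^{1-r}\|Az\|^r$. For $z\in V_r$,
\[
\mathcal K(h,z):=\inf_{z^1\in D(A)}\big(\|z-z^1\|+h\|Az^1\|\big)=o(h^r).
\]

\begin{theorem}\label{thm:half}
Let $C\in\mathcal L(X)$. For every $b\in L^2(0,1)$ and $z\in V_{1/2}$, $K_Nz\to Kz$. If $b\in H^{1/2}(0,1)$ or $b$ has bounded variation, the design is asymptotically optimal on $V_{1/2}$.
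\end{theorem}

\begin{proof}
Since $\|A_NR_N(1)B_N\|\le2\|B\|$ and $h\sqrt{n_N}\to0$, Lemma \ref{lem:decay} shows that $R_N(1)B_N$ is resolved.

Given $z\in X$ and $z^1\in D(A)$, put $\tilde z=A_N^{-1}\Pi_NAz^1$. Then $\|A_N\tilde z\|\le\|Az^1\|$, and \eqref{eq:static} gives $\|\tilde z-\Pi_Nz\|\lesssim\|z-z^1\|+h\|Az^1\|$. Applying Lemma \ref{lem:decay} to $\tilde z$, we find
\begin{equation}\label{eq:Kfun}
\|T_N(t)\Pi_Nz\|\lesssim e^{-\alpha_0t}\|z\|+\mathcal K(h,z).
\end{equation}
So $\Pi_Nz$ is resolved for $z\in V_{1/2}$, and Theorem \ref{thm:abstract}(a) gives the first assertion. For the second, $A^{-1}B\in D(A)\subset V_{1/2}$, and by Lemma \ref{lem:roll},
\[
\|R(i\omega)B\|_{V_{1/2}}^2\lesssim\|R(i\omega)B\|\big(|\omega|\|R(i\omega)B\|+\|B\|\big)\to0 .
\]
Hence Theorem \ref{thm:abstract}(b) applies.
\end{proof}

\section{Unbounded gains and loss of stability.}

In this section $C=I$, and actuators and their function spaces are real. Other positive scalar weights on the energy and on the control reduce to this case by rescaling $u$ and $b$. A property is \emph{generic} if it holds on a countable intersection of open dense sets. For fixed $N$ the gain $K_N$ depends continuously on $b\in L^2$, because $A_N$ is Hurwitz. It maps real states to real numbers.

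\begin{assump}\label{as:2}
There is $x_*\in(0,1)$ with $c'(x_*)<0$.
\end{assump}

For $\theta>0$ put
\[
\xi(x)=\frac\theta{c(x)},\qquad\Phi(x)=\int_0^x\xi,\qquad \mathcal E(x)=e^{iN\Phi(x)} .
\]
A wave with profile $\mathcal E$ has the single frequency $\theta N$ for the equation. For the model its local frequency varies with $x$. The next lemma, proved in the Appendix, says that such a wave is spread over a fixed proportion of the modes of the model, and that these modes are almost undamped.

\begin{lemma}\label{lem:trap}
Under Assumption \ref{as:2} there are $\theta,\gamma>0$ and a real $\chi\in C_c^\infty(0,1)$, with $\xi<\pi$ on its support, such that the following holds for large $N$. There are between $\gamma N$ and $N$ real numbers $\nu_k$, at mutual distance at least $1$, and real functions $\varphi_k\in S_N$ with $\|\varphi_k\|=1$, such that
\begin{equation}\label{eq:spread}
|m(\chi \mathcal E,\varphi_k)|\ge\gamma N^{-1/2}
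\end{equation}
and, for every actuator $b\in L^2$ and every $\omega\in\R$,
\begin{equation}\label{eq:peak}
|m(b,\varphi_k)|\le\big(2|\omega-\nu_k|+e^{-\gamma N}\big)\|G_N(i\omega)\| .
\end{equation}
\end{lemma}

We use \eqref{eq:spread} in the following way. Let $b_0$ be real and $\varepsilon>0$. For each $k$, one of the four functions
\[
g=\Re(\vartheta\chi \mathcal E),\qquad\vartheta\in\{1,-1,i,-i\},
\]
satisfies
\begin{equation}\label{eq:quarter}
|m(b_0+\varepsilon g,\varphi_k)|\ge\tfrac12\gamma\varepsilon N^{-1/2}.
\end{equation}
We always choose $\vartheta$ so that \eqref{eq:quarter} holds for at least $\gamma N/4$ indices $k$.

\begin{theorem}\label{thm:gain}
Let Assumption \ref{as:2} hold and $C=I$. For a generic $b\in C^\infty[0,1]$,
\[
0<\limsup_{N\to\infty}N^{-1/2}\|K_N\|\le\sqrt2 .
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:sqrt}. For $L\in\mathbb N$, the set of $b$ such that $\|K_N\|^2>\gamma N/8$ for some $N\ge L$ is open. It suffices to show that it is dense.

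Let $b_0\in C^\infty[0,1]$ and $\varepsilon=e^{-\sqrt N}$. Choose $g$ as above, and let $g^\flat$ be its mollification at scale $N^{-2}$. Then $\|g^\flat-g\|\lesssim N^{-1}$, and each derivative of $g^\flat$ is bounded by a power of $N$. Hence $b=b_0+\varepsilon g^\flat$ tends to $b_0$ in $C^\infty$.

By \eqref{eq:peak} and \eqref{eq:quarter}, for large $N$ this actuator has $\|G_N(i\nu_k)\|\ge e^{\gamma N/2}$ for at least $\gamma N/4$ indices. For these, put $z_k=G_N(i\nu_k)/\|G_N(i\nu_k)\|$. The definition of $G_N$ and \eqref{eq:Kalman} give
\[
\|(i\nu_k-A_N)z_k\|\lesssim e^{-\gamma N/2},\qquad|K_Nz_k|\ge1-e^{-\gamma N/2}.
\]
The matrix with entries
\[
\inner{(A_N+A_N^*)z_j,z_k}=i(\nu_j-\nu_k)\inner{z_j,z_k}+O(e^{-\gamma N/2})
\]
is negative semidefinite and has diagonal $O(e^{-\gamma N/2})$. All its entries therefore satisfy this bound. Since the $\nu_k$ are separated, the Gram matrix of the $z_k$ is $I+O(Ne^{-\gamma N/2})$ in norm. Thus
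\[
\|K_N\|^2\ge(1-o(1))\sum_k|K_Nz_k|^2\ge(1-o(1))\gamma N/4 .\qedhere
\]
\end{proof}

By Theorem \ref{thm:half}, these unbounded gains are asymptotically optimal. Below $H^{1/2}$ the situation changes.

\begin{theorem}\label{thm:unstable}
Let Assumption \ref{as:2} hold, $C=I$ and $0\le r<1/2$. For a generic $b\in H^r(0,1)$ there are $N_L\to\infty$ and eigenvalues $s_L$ of $A-BK_{N_L}$ with $\Re s_L\to+\infty$.

Consequently, under Assumption \ref{as:2}, with $C=I$ and any $r\ge0$, the design is asymptotically optimal on $V_{1/2}$ for every $b\in H^r(0,1)$ if and only if $r\ge1/2$.
\end{theorem}

The idea is to add a small wave to the actuator, so that the design places a large gain on it. We then change the amplitude of that wave by a perturbation which aliasing hides from the model. The gain stays the same, while the feedback acting on the true wave changes sign.

\begin{proof}
If $\Re s>0$ and $1+K_NR(s)B=0$, then $s$ is an eigenvalue of $A-BK_N$, with eigenvector $R(s)B$. For $L\in\mathbb N$, let $\mathcal O_L$ be the set of $b\in H^r$ for which such a zero exists with $N\ge L$ and $\Re s>L$. This set is open by Rouch\'e's theorem. We show that it is dense. Since $C_c^\infty(0,1)$ is dense in $H^r$, it is enough to approximate a given $b_0\in C_c^\infty(0,1)$.

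\emph{Step 1: a large gain on one wave.} Let $\varepsilon=\Lambda N^{-1/2}$, with $\Lambda>0$ to be fixed. Choose $g$ as in \eqref{eq:quarter}, and let $K_N$ be the gain designed for $b=b_0+\varepsilon g$. By \eqref{eq:peak}, for large $N$ we have $\|G_N(i\omega)\|\ge1$ on at least $\gamma N/4$ disjoint intervals $|\omega-\nu_k|\le\gamma\Lambda/(8N)$. The number $K_N(0,b)=\inner{P_NB_N,B_N}$ is the optimal cost of the model started at $B_N$. By \eqref{eq:Kalman},
\[
K_N(0,b)\ge\int_0^\infty\|y_N\|^2\,dt=\frac1{2\pi}\int_\R\frac{\|G_N(i\omega)\|^2}{1+\|G_N(i\omega)\|^2}\,d\omega\ge\frac{\gamma^2\Lambda}{64\pi}.
\]
On the other hand, $(0,b_0)\in D(A)$. By \eqref{eq:whole} and \eqref{eq:Kfun}, $|K_N(0,b_0)|\le C_0$ once $N$ is large and $\|\varepsilon g\|\le1$, with $C_0$ independent of $\Lambda$. Fix $\Lambda$ with $\gamma^2\Lambda\ge128\pi C_0$. Then
\begin{equation}\label{eq:large}
K_N(0,g)\ge\frac{\gamma^2}{128\pi}\sqrt N\qquad\text{for large }N .
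\end{equation}

\emph{Step 2: a perturbation invisible to the model.} For fixed $f\in C_c^1(0,1)$ and real $\Psi\in C^2[0,1]$, Taylor expansion at $x_j$ gives
\begin{equation}\label{eq:load}
m(fe^{iN\Psi},\psi_j)=h\Big(\rho\,\frac{2-2\cos\Psi'}{(\Psi')^2}\,fe^{iN\Psi}\Big)(x_j)+O(h^2).
\end{equation}
Define the alias of $g$ by
\[
\tilde g=\Re\Big(\vartheta\chi\,\frac{(2\pi-\xi)^2}{\xi^2}\,e^{iN(\Phi-2\pi x)}\Big).
\]
Since $e^{2\pi iNx_j}=1$, \eqref{eq:load} gives $m(g-\tilde g,\psi_j)=O(h^2)$. Hence $\|\pi_m(g-\tilde g)\|=O(h)$. Put
\[
g_\perp=(I-\pi_m)(g-\tilde g).
\]
This function is real and $\pi_mg_\perp=0$. All the actuators $b+tg_\perp$, $t\in\R$, therefore produce the same gain $K_N$. Both $g$ and $g_\perp$ are $O(1)$ in $L^2$ and $O(N)$ in $H^1$, so
\begin{equation}\label{eq:Hr}
\|g\|_{H^r}+\|g_\perp\|_{H^r}\lesssim N^r .
\end{equation}

\emph{Step 3: the response of the equation.} In this step a state is written in the variables $(w',v)$. For fixed $f\in C_c^1((0,1);\C^2)$ and real $\Psi\in C^2[0,1]$, the state $fe^{iN\Psi}$ is in $D(A)$, and
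\begin{equation}\label{eq:WKB}
A(fe^{iN\Psi})=iN\Psi'\mathsf S\,fe^{iN\Psi}+O(1)\ \text{ in }X,\qquad\mathsf S=\begin{bmatrix}0&1\\c^2&0\end{bmatrix}.
\end{equation}
The matrix $\mathsf S$ has eigenvectors $(\pm1/c,1)$ with eigenvalues $\pm c$. Hence
\[
Z=\tfrac12\chi\Big(\vartheta \mathcal E\,(1/c,1)+\overline{\vartheta \mathcal E}\,(-1/c,1)\Big)
\]
satisfies $Z+\bar Z=2(0,g)$, $(A-i\theta N)Z=O(1)$ and $(A+i\theta N)\bar Z=O(1)$.

Let $s=i\theta N+\zeta$ with $\Re\zeta\ge1$ and $|\zeta|=\varrho$, where $\varrho$ is fixed. Since $\|R(s)\|\le1/\Re\zeta$,
\begin{equation}\label{eq:resonant}
R(s)(0,g)=\frac1{2\zeta}\Big(Z+O\Big(\frac1{\Re\zeta}\Big)\Big)+O_\varrho(N^{-1}).
\end{equation}
Only the constants marked $O_\varrho$ may depend on $\varrho$.

For $\Psi=\pm(\Phi-2\pi x)$, the eigenvalues of $\theta-\Psi'\mathsf S$ are $2\pi c$ and $2c(\xi-\pi)$. They do not vanish on the support of $\chi$. If $f$ is supported there, \eqref{eq:WKB} gives
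\[
(s-A)\Big[\frac1{iN}(\theta-\Psi'\mathsf S)^{-1}fe^{iN\Psi}\Big]=fe^{iN\Psi}+O_\varrho(N^{-1}).
\]
Thus $R(s)(0,\tilde g)=O_\varrho(N^{-1})$. Using Step 2 and $(0,b_0)\in D(A)$, we conclude that
\begin{equation}\label{eq:nonresonant}
R(s)(0,g-g_\perp)=O_\varrho(N^{-1}),\qquad R(s)(0,b_0)=O_\varrho(N^{-1}).
\end{equation}

\emph{Step 4: an unstable eigenvalue.} For the actuator $b+tg_\perp$,
\[
1+K_NR(s)(0,b+tg_\perp)=\ell_0(s)+(\varepsilon+t)\,\ell_1(s),
\]
where $\ell_0=1+K_NR(s)(0,b_0+\varepsilon(g-g_\perp))$ and $\ell_1=K_NR(s)(0,g_\perp)$. Put $k_N=N^{-1/2}K_NZ$. By \eqref{eq:sqrt}, $k_N$ is bounded. By \eqref{eq:large}, its real part is bounded below by a positive constant. So $|\arg k_N|\le\pi/2-2\eta$ for some fixed $\eta>0$.

Consider the arc $\zeta=\varrho e^{i\phi}$, $|\phi|\le\pi/2-\eta$, with $\varrho\sin\eta>L$. On this arc, \eqref{eq:sqrt}, \eqref{eq:resonant} and \eqref{eq:nonresonant} give $\ell_0=1+O_\varrho(N^{-1/2})$ and
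\[
\frac{\ell_1}{\ell_0}=\frac{\sqrt N\,k_N}{2\zeta}\Big(1+O(\varrho^{-1})+O_\varrho(N^{-1/2})\Big).
\]
Fix $\varrho$ large, and then take $N$ large, so that the last factor is within $\sin(\eta/2)$ of $1$. The argument of $\ell_1/\ell_0$ then differs from $\arg k_N-\phi$ by at most $\eta/2$. It is positive at one end of the arc and negative at the other. At some point $s$ of the arc, $\ell_1/\ell_0$ is therefore real, positive and of order $\sqrt N$.

Choose the real number $t=-\varepsilon-\ell_0(s)/\ell_1(s)$, which is $O(N^{-1/2})$. Then $b+tg_\perp\in\mathcal O_L$, and by \eqref{eq:Hr},
\[
\|b+tg_\perp-b_0\|_{H^r}\lesssim N^{r-1/2}\to0 .
\]
So $\mathcal O_L$ is dense. Every $b\in\bigcap_L\mathcal O_L$ has the stated property, and this intersection is dense by Baire's theorem. The last assertion follows by combining this with Theorem \ref{thm:half}.
\end{proof}

\begin{remark}
The exponent in Definition \ref{def:res} is sharp too. Replace $\sqrt{n_N}$ by $n_N^r$, with $0<r<1/2$. By \eqref{eq:Kfun}, $\Pi_Nz$ is resolved in this weaker sense for all $z\in V_r$. Also, $(0,b)\in V_r$ for $b\in H^r=(L^2,H_0^1)_{r,2}$. By Remark \ref{rem:uniform}, all the weakened hypotheses of Theorem \ref{thm:abstract}(b) hold. Its conclusion fails for the actuators of Theorem \ref{thm:unstable}.
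\end{remark}

\subsection{Example: the nonuniform string.}

The LQ example of \cite[Section 5]{MM} has $\rho=\tau=1-x/10$, the energy weight, and an actuator of bounded variation. By Theorem \ref{thm:half}, the controllers designed on the standard FE model of this string are asymptotically optimal on $V_{1/2}$, whatever the behavior of their gains in norm. The wave speed of this string is constant, so Theorems \ref{thm:gain} and \ref{thm:unstable} do not apply to it.

Now take $\rho=1$ and $\tau=1-x/10$. These parameters satisfy both the multiplier condition of \cite{MM} and Assumption \ref{as:2}. For a generic actuator in $L^2$, the standard FE design destabilizes this exponentially stable string on infinitely many meshes. By Remark \ref{rem:uniform}, no family of uniformly exponentially stable models satisfying Assumption \ref{as:1} can do so.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:side}.}

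At a fixed frequency, we rewrite the FE equations as those of the mixed scheme with a modified stiffness. For constant parameters, this nodal form appears in \cite[Section 4.1]{Aydin}.

Let $I_j=[x_{j-1},x_j]$, let $\rho_j$ and $\tau_j$ be the means over $I_j$, and write $v_j=v(x_j)$ and $q_j=w'|_{I_j}$. For each cell $I_j\subset I$, define stresses at its endpoints by
\[
\sigma_{j-1}=\tau_jq_j-\int_{I_j}\rho(i\omega v-g)\psi_{j-1},\qquad\sigma_j=\tau_jq_j+\int_{I_j}\rho(i\omega v-g)\psi_j .
\]
The FE equations say that the two values assigned to an interior node agree. Note that $|\omega|h\lesssim1$, and put
\[
\epsilon_j=h(|v_{j-1}|+|v_j|)+\int_{I_j}(|f'|+|g|).
\]
Subtracting and averaging the two stresses gives
\[
\sigma_j-\sigma_{j-1}=i\omega h\rho_j\frac{v_j+v_{j-1}}2+O(\epsilon_j),\qquad
\frac{\sigma_j+\sigma_{j-1}}2=\tau_jq_j+\frac{i\omega h\rho_j}{12}(v_j-v_{j-1})+O(\epsilon_j).
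\]
Multiply the second relation by $i\omega h$ and use $i\omega hq_j=v_j-v_{j-1}+\int_{I_j}f'$. With $U_j=(v_j,\sigma_j)$ and $\tilde\tau_j=\tau_j-\rho_j\omega^2h^2/12\ge\delta$, we obtain
\[
\Big(I-\frac{i\omega h}2Q_j\Big)U_j=\Big(I+\frac{i\omega h}2Q_j\Big)U_{j-1}+O(\epsilon_j),\qquad Q_j=\begin{bmatrix}0&1/\tilde\tau_j\\\rho_j&0\end{bmatrix}.
\]
The matrix $Q_j$ is self-adjoint for the norm $|(v,\sigma)|_j^2=\rho_j|v|^2+|\sigma|^2/\tilde\tau_j$. In this norm its Cayley transform is unitary, and the inverse of the matrix on the left is a contraction. Hence $\big||U_j|_j-|U_{j-1}|_j\big|\lesssim\epsilon_j$. Consecutive norms differ by a factor $1+O(h)$. The discrete Gronwall inequality, applied in both directions, gives
\[
\max_j|U_j|\lesssim\min_j|U_j|+\|(f,g)\|,
\]
where $j$ runs over the nodes of $I$.

By the definition of the stresses, $\min_j|U_j|\lesssim|I|^{-1/2}\|(w,v)\|+\|g\|$. This proves the first claim. In the second case, the equation at $x=1$ gives $\sigma_N=-\kappa v_N$, so $\min_j|U_j|\lesssim|v(1)|$. Since $\|(w,v)\|\lesssim\max_j|U_j|+\|g\|$, the second claim follows. \qed

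\subsection{Proof of Lemma \ref{lem:roll}.}

First let $b\in W^{1,1}(0,1)$, $\omega\ne0$ and $(w,v)=R(i\omega)B$. Put $\sigma=\tau w'$ and $\tilde v=v-b/(i\omega)$. Then
\[
\sigma'=i\omega\rho\tilde v,\qquad\tilde v'=\frac{i\omega\sigma}\tau-\frac{b'}{i\omega},\qquad v(0)=0,\qquad\sigma(1)=-\kappa v(1).
\]
Let $F=\rho|\tilde v|^2+|\sigma|^2/\tau$, $\mu=\max\sqrt F$ and $\epsilon=(\|b\|_\infty+\|b'\|_{L^1})/|\omega|$. The terms of order $\omega$ cancel in $F'$, so $|F'|\lesssim F+\sqrt F\,|b'|/|\omega|$. Gronwall's inequality gives $\mu\lesssim|v(1)|+\epsilon$.

Also, $|(\Re\sigma\bar{\tilde v})'|\le|\sigma||b'|/|\omega|$. Integrating and using the boundary conditions gives $\kappa|v(1)|^2\lesssim\mu\epsilon$. Hence $\mu\lesssim\epsilon$, and
\[
\|R(i\omega)B\|\lesssim\big(\|b\|_\infty+\|b'\|_{L^1}\big)/|\omega| .
\]
By approximation, $\|R(i\omega)B\|=O(|\omega|^{-1})$ for every $b$ of bounded variation.

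The map $b\mapsto R(i\omega)(0,b)$ has norm $O(1)$ on $L^2$ and $O(|\omega|^{-1})$ on $H^1$. By interpolation its norm on $H^{1/2}$ is $O(|\omega|^{-1/2})$. Since $H^1$ is dense in $H^{1/2}$, we get $o(|\omega|^{-1/2})$ for each fixed $b\in H^{1/2}$. \qed

\subsection{Proof of Lemma \ref{lem:trap}.}

\emph{Choice of parameters.} The dispersion relation of linear elements is
\[
\varpi(\xi)=\Big(\frac{6(1-\cos\xi)}{2+\cos\xi}\Big)^{1/2}.
\]
It increases on $[0,\pi]$, with $\varpi(\pi)=\sqrt{12}$ and $\varpi'(\pi)=0$. Choose $x^\dagger\in(x_*,1)$ with $c(x^\dagger)<c(x_*)$. Choose $\xi_*<\pi$ so close to $\pi$ that $c(x_*)\varpi(\xi_*)>\sqrt{12}\,c(x^\dagger)$ and that $\varpi(\xi)/\xi$ has negative derivative at $\xi_*$. Put
\[
\theta=\xi_*c(x_*),\qquad\lambda(x)=c(x)\varpi(\xi(x))=\theta\,\frac{\varpi(\xi(x))}{\xi(x)} .
\]
Then $\lambda'(x_*)\ne0$. Fix $\lambda_\pm$ with
\[
\sqrt{12}\,c(x^\dagger)<\lambda_-<\lambda(x_*)<\lambda_+<\sqrt{12}\,c(x_*).
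\]
Let $I\subset(0,x^\dagger)$ be a short closed interval around $x_*$ on which $\xi<\pi$, $\lambda'\ne0$ and $\lambda_+<\sqrt{12}\,c$. Step 2 imposes one more smallness condition on $I$, independent of $N$ and $\chi$. Let $\chi\ne0$ be real, smooth, and supported in the interior of $I$.

Let $x_J$ be the last node not exceeding $x^\dagger$. Let $S^\circ\subset S_N$ consist of the functions that vanish on $[x_J,1]$. Define the positive operator $H$ on $S^\circ$ by $m(H\varphi,\psi)=a(\varphi,\psi)$, and fix a real orthonormal basis of eigenvectors. We call the square roots of its eigenvalues \emph{frequencies}.

\emph{Step 1: action on oscillating functions.} Let $\mathcal I$ denote nodal interpolation. For $f\in C^1$ supported in the support of $\chi$, put $d_j(f)=\int_{x_{j-1}}^{x_{j+1}}(|f|+|f'|)$. We have $h|f(x_j)|\le d_j(f)$ and
\[
(f\mathcal E)(x_{j\pm1})=e^{\pm i\xi(x_j)}(f\mathcal E)(x_j)+O(d_j(f)).
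\]
Hence, with constants independent of $f$,
\begin{align*}
m(\mathcal I(f\mathcal E),\psi_j)&=h\big(\tfrac13\rho\,(2+\cos\xi)f\mathcal E\big)(x_j)+O(hd_j(f)),\\
h^2a(\mathcal I(f\mathcal E),\psi_j)&=h\big(\tau\,(2-2\cos\xi)f\mathcal E\big)(x_j)+O(hd_j(f)).
\end{align*}
It follows that, for $\mu\in[\lambda_-,\lambda_+]$ and $\varphi\in S^\circ$,
\begin{equation}\label{eq:symbol}
\Big|m\big(\mathcal I(f\mathcal E),(h^2H-\mu^2)\varphi\big)-m\big(\mathcal I((\lambda^2-\mu^2)f\mathcal E),\varphi\big)\Big|\lesssim h\sum_jd_j(f)|\varphi(x_j)| .
\end{equation}
Put $\chi_1=\chi\lambda^2/\theta^2$ and $Y=\mathcal I(\chi_1\mathcal E)\in S^\circ$. On $S_N$, the quantities $\|\varphi\|^2$ and $h\sum_j|\varphi(x_j)|^2$ are equivalent, with constants depending only on $\rho$. Thus $\|Y\|$ is bounded above and below. Comparing the formula for $m(\mathcal I(f\mathcal E),\psi_j)$ with \eqref{eq:load} gives $m(\chi\mathcal E-Y,\psi_j)=O(h^2)$. Therefore
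\begin{equation}\label{eq:Y}
|m(\chi \mathcal E-Y,\varphi)|\lesssim h\|\varphi\|,\qquad\varphi\in S_N .
\end{equation}

\emph{Step 2: most of $Y$ has frequencies in $[\lambda_-N,\lambda_+N]$.} Take $f=\chi_1$ and $\mu=\lambda(x_*)$ in \eqref{eq:symbol}. This gives
\[
\|(h^2H-\mu^2)Y\|\le C_\rho\max_I|\lambda^2-\mu^2|\,\|Y\|+O(h),
\]
where $C_\rho$ depends only on $\rho$. Take $I$ so short that $C_\rho\max_I|\lambda^2-\mu^2|\le\frac14\min_\pm|\lambda_\pm^2-\mu^2|$. For large $N$, the part of $Y$ with frequencies outside $[\lambda_-N,\lambda_+N]$ then has norm at most $\|Y\|/2$. The part inside has squared norm at least $2\gamma_1$, for a fixed $\gamma_1>0$.

\emph{Step 3: each unit frequency window carries squared norm $O(h)$.} Let $\nu=\mu N$ with $\mu\in[\lambda_-,\lambda_+]$. Let $\varphi\in S^\circ$ have norm $1$ and frequencies in $[\nu,\nu+1)$. Then $\|(h^2H-\mu^2)\varphi\|\lesssim h$. Apply Lemma \ref{lem:side} on the union of the cells contained in $I$, with
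\[
\omega=\nu,\qquad v=\varphi,\qquad w=\frac\varphi{i\nu},\qquad f=0,\qquad g=\frac{(H-\nu^2)\varphi}{i\nu}.
\]
It gives $|\varphi|\lesssim1$ on a fixed neighborhood of the support of $\chi$.

Now put $\Delta=\lambda^2-\mu^2$ and
\[
f=\frac{\chi_1\Delta}{\Delta^2+h},\qquad\text{so that}\qquad\chi_1=\Delta f+\frac{h\chi_1}{\Delta^2+h}.
\]
On $I$, the function $\Delta$ is monotone and $|\Delta'|\gtrsim1$. The function $t\mapsto t/(t^2+h)$ has supremum and total variation $O(h^{-1/2})$. Therefore, uniformly in $\mu$,
\[
\|f\|_\infty+\sum_jd_j(f)\lesssim h^{-1/2},\qquad h\sum_{x_j\in I}\frac h{\Delta(x_j)^2+h}\lesssim h^{1/2}.
\]
By \eqref{eq:symbol} and the first bound, $|m(\mathcal I(\Delta f\mathcal E),\varphi)|\lesssim h^{1/2}$. The second bound gives the same estimate for the remaining part of $Y$. Hence $|m(Y,\varphi)|\lesssim h^{1/2}$, as claimed.

\emph{Step 4: counting.} Among the basis eigenvectors with frequency in $[\lambda_-N,\lambda_+N]$, discard those with $|m(Y,\varphi)|^2<\gamma_1/N$. There are at most $N$ of them, so by Step 2 the others carry squared norm at least $\gamma_1$. By Step 3, the number of windows $[\lambda_-N+j,\lambda_-N+j+1)$ that they occupy is $\gtrsim N$. Select one remaining eigenvector $\varphi_k$, with frequency $\nu_k$, from every second occupied window. The $\nu_k$ are at mutual distance at least $1$, and \eqref{eq:Y} gives \eqref{eq:spread} for a small enough $\gamma$.

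\emph{Step 5: the selected modes are trapped.} Write $\varphi=\varphi_k$ and $\nu_k=\mu N$. In row $j$ of $h(a-\nu_k^2m)$, the diagonal entry is $2\tau-\frac23\rho\mu^2+O(h)$ and the two off-diagonal entries are $-\tau-\frac16\rho\mu^2+O(h)$, with the parameters evaluated at $x_j$. On a fixed interval ending at $x^\dagger$, the quantity $\rho\mu^2-12\tau$ is bounded below by a positive constant. The rows there are strictly diagonally dominant. So, for a fixed $q<1$,
\[
|\varphi(x_j)|\le q\max\big(|\varphi(x_{j-1})|,|\varphi(x_{j+1})|\big)
\]
at the nodes of that interval with $j<J$. Since $\varphi(x_J)=0$, backward induction gives $|\varphi(x_j)|\le q|\varphi(x_{j-1})|$ at these nodes. Their number is $\gtrsim N$, and $\max|\varphi|\lesssim\sqrt N$. Hence $\varphi(x_{J-1})$ is exponentially small in $N$.

Now $(a-\nu_k^2m)(\varphi,\psi_j)$ vanishes for $j\ne J$ and is exponentially small for $j=J$. After decreasing $\gamma$, the state $Z_k=(\varphi/(i\nu_k),\varphi)$ therefore satisfies
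\[
\|Z_k\|=\sqrt2,\qquad\|(A_N-i\nu_k)Z_k\|\le e^{-\gamma N}.
\]
Since $\varphi(1)=0$, we have $A_N^*Z_k=-A_NZ_k$. Consequently
\[
|m(b,\varphi_k)|=|\inner{B_N,Z_k}|=|\inner{G_N(i\omega),(A_N-i\omega)Z_k}|\le\big(2|\omega-\nu_k|+e^{-\gamma N}\big)\|G_N(i\omega)\|,
\]
which is \eqref{eq:peak}. \qed

\end{document}
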